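# A Polynomial-Size, Metric-Independent LP for Knapsack Median with Bounded Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** The natural LP relaxation of knapsack median has unbounded integrality gap. The known repairs inspect the metric and guess features of an optimal solution before writing an LP. We show that neither step is necessary. For any facility weights and budget, there is a single LP relaxation of polynomial size whose integrality gap is at most $15+o(1)$ for all metrics and all client demands. For $p$-th powers of distances, $p\ge1$, the same LP has gap at most $(3+o(1))5^p$. We introduce cover inequalities on the assignment variables, and compress them using a randomized communication protocol whose error bound has a short linear proof. The inequalities are explicit; for the compressed LP we prove existence only.

## 1 Introduction

In KNAPSACK MEDIAN (KM), clients $\mathcal C$ and facilities $\mathcal F$ lie in a metric space, and each facility $i$ has a weight $w_i\ge0$. We must open facilities of total weight at most $B$ so as to minimize the sum of the distances from the clients to their nearest open facilities. Unit weights give $k$-MEDIAN. For that problem the natural LP has constant integrality gap [8], and the metric appears only in its objective function.

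For KM the natural LP has unbounded gap, even with knapsack cover inequalities [13]. Kumar [15] obtained the first constant approximation by guessing the optimal cost and forbidding long connections, and the ratio was later brought down to 32 [19]. Byrka, Pensyl, Rybicki, Spoerhase, Srinivasan and Trinh [5] reached 17.46 by sparsification, which guesses and removes the regions where the optimal cost is concentrated. On the remaining instance they obtained the first LP with bounded gap. Sparsification also underlies the later ratios $7.081+\epsilon$ [14] and $6.387+\epsilon$ [11].

All these LPs have constraints that depend on the metric and on a correct guess. Does KM have a relaxation in the sense that $k$-MEDIAN does, that is, one small polytope that contains every feasible solution and is accurate for every metric? We show that it does.

**Theorem 1** *Let $n=|\mathcal F|+|\mathcal C|\ge16$ and $\epsilon=1/\lceil\log_2n\rceil$. For all weights $w\ge0$ and every budget $B\ge\min_iw_i$, there exists an LP with $n^{O(1)}$ variables and constraints, depending only on $\mathcal F,\mathcal C,w,B$, with the following properties.*

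- *Its variables include the usual assignment and opening variables $(x,y)$, and every integral solution extends to a feasible point.*
- *For every feasible point, metric $c$, demands $d\ge0$ and exponent $p\ge1$, there is a set $S\subseteq\mathcal F$ with $w(S)\le B$ and*
$$\sum_{j}d_j\min_{i\in S}c_{ij}^p\ \le\ \frac{3\cdot5^p}{1-\epsilon}\sum_{i,j}d_jc_{ij}^px_{ij}.$$

The exponent in the size is an absolute constant, however large the weights are. The theorem concerns the power of linear programs. It does not improve the approximation ratio of [11], and we do not give an efficient procedure for writing the LP down.

There are two obstacles. First, KM contains min-knapsack: give each client a heavy facility at its own location and a weightless one nearby, and place the clients far apart. For min-knapsack, the smallest published cost-independent LP with constant gap that we know of has size $n^{O(\log n)}$, due to Bazzi, Fiorini, Huang and Svensson [2]. Second, a good formulation of the knapsack constraint is not enough. Even the exact knapsack polytope leaves the gap of KM unbounded (Section 2.1).

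Our proof has three ingredients. The first is a family of valid inequalities that applies the truncation idea of Carr, Fleischer, Leung and Phillips [6] to the assignment variables. Chakrabarty and Negahbani [7] also derive cuts from disjoint clusters, for center problems with outliers. With our inequalities, the filtering and nearest-neighbor graph of [8,5] give a short rounding algorithm with factor 15.

The second ingredient removes the quasi-polynomial size. Like [2], we obtain an LP from a communication protocol [21,9]. The protocol in [2] uses monotone circuits of depth $O(\log^2n)$ for weighted threshold functions [3]. Randomization saves communication, but a protocol that sometimes fails does not by itself give an LP, because the slack of each inequality must be represented exactly. We design a randomized binary search for which the slack in the *error bound* also has a small nonnegative representation.

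The third ingredient connects the first two. We encode a set of facilities by counting its members above each weight threshold, and transfer a knapsack inequality on these counts to the assignment variables.

### 1.1 Preliminaries

We allow distinct points to be at distance zero. A *solution* is a set $S$ with $w(S)\le B$ together with any assignment $\sigma:\mathcal C\to S$. We set $x_{ij}=1$ if $\sigma(j)=i$ and $y_i=1$ if $i\in S$, and set the other variables to zero. The natural constraints are

$$\sum_ix_{ij}=1\quad\forall j,\qquad 0\le x_{ij}\le y_i\le1\quad\forall i,j,\qquad\sum_iw_iy_i\le B.\tag{1}$$

Section 3 uses three classical results.

**Fact A** [1]. For every $M$ there is a comparator network of depth $O(\log M)$ that sorts $M$ inputs.

**Fact B.** For all reals $g_1,\dots,g_N,\theta$, the predicate $\sum_eg_ez_e\le\theta$ on $z\in\{0,1\}^N$ has a Boolean circuit of fan-in two and depth $O(\log N)$, with negations allowed. (The coefficients may be replaced by integers of $O(N\log N)$ bits [16], and iterated addition has logarithmic depth [20].)

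**Fact C** [10,18,17]. For all $m$ and $0<\delta<1/2$ there is a two-party private-coin protocol on $m$-bit strings that always exchanges $O(\log(m/\delta))$ bits and outputs a position. If the strings differ, the output is their first differing position with probability at least $1-\delta$.

## 2 Cover inequalities for Knapsack Median

### 2.1 Constraints on the opening variables do not suffice

Place two unit-demand clients at distance 1. Put one facility of weight $M$ at the first client and $M$ facilities of weight 1 at the second, and let $B=M$. Every solution costs at least 1.

Now open the heavy facility with probability $1-1/M$, and all the light ones otherwise. The resulting vector $y$ is a convex combination of feasible sets, so it satisfies every valid inequality on $y$. Yet (1) admits an assignment of cost $1/M$. We therefore need inequalities that involve $x$.

### 2.2 Plans

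**Definition 1** A *plan* $\pi$ consists of a set $J\subseteq\mathcal C$, pairwise disjoint *cells* $F_j\subseteq\mathcal F$ for $j\in J$, and facilities $a_j\in F_j$, such that the *excess* $U:=\sum_{j\in J}w_{a_j}-B$ is positive.

A plan proposes to open all the $a_j$, which is too heavy. The weight saved in the cell of $j$ when $j$ is assigned to $i$ is

$$s_{ij}:=\begin{cases}\max\{0,\,w_{a_j}-w_i\}&\text{if }i\in F_j,\\ w_{a_j}&\text{otherwise.}\end{cases}$$

Let $\hat s_{ij}:=\min\{1,s_{ij}/U\}$ and $L_\pi(x):=\sum_{j\in J}\sum_i\hat s_{ij}x_{ij}$. None of these definitions refers to a metric.

**Lemma 1** *Every solution satisfies $L_\pi(x)\ge1$ for every plan $\pi$.*

*Proof* The facilities $\sigma(j)$ with $j\in J$ and $\sigma(j)\in F_j$ are distinct and open, so they weigh at most $B$ in total. Hence $\sum_{j\in J}s_{\sigma(j)j}\ge U$. This remains true when each term is truncated at $U$. □

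For the rest of Section 2, fix $0<\gamma\le1$ and a vector $x\ge0$ with $\sum_ix_{ij}=1$ for all $j$ and $L_\pi(x)\ge\gamma$ for all plans. Fix also $c$, $d$ and $p$, and put

$$K:=3/\gamma,\qquad C_j:=\sum_ic_{ij}^px_{ij},\qquad r_j:=(KC_j)^{1/p},\qquad \mathrm{LP}:=\sum_jd_jC_j.$$

### 2.3 Filtering phase

Let $\rho_j$ be the smallest $\rho\ge0$ with $\sum_{i:c_{ij}>\rho}x_{ij}\le1/K$. The ball $F'_j:=\{i:c_{ij}\le\rho_j\}$ is nonempty. Let $a_j$ be its lightest facility.

The *options* of $j$ are $a_j$ and the facilities outside $F'_j$. Option $i$ has *length* $\ell_{ij}:=\max\{c_{ij},\rho_j\}$. Define a probability distribution on the options by setting $z_{ij}:=Kx_{ij}$ for $i\notin F'_j$ and giving the remaining mass to $a_j$.

**Lemma 2** *For every client $j$ we have $\sum_i\ell_{ij}^pz_{ij}\le KC_j$. In particular, $\rho_j\le r_j$.*

*Proof* Let $\mu=\sum_{i\notin F'_j}x_{ij}$. The sum equals $(1-K\mu)\rho_j^p+K\sum_{i\notin F'_j}c_{ij}^px_{ij}$. If $\rho_j=0$, this is at most $KC_j$. Otherwise, by minimality of $\rho_j$, the facilities at distance exactly $\rho_j$ carry $x$-mass at least $1/K-\mu$, and their contribution to $KC_j$ covers the first term. The last claim holds because every option has length at least $\rho_j$. □

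**Filtering algorithm:** Scan the clients in nondecreasing order of $C_k$. If some center already chosen is within distance $2r_k$ of client $k$, attach $k$ to it. Otherwise make $k$ a center, attached to itself.

Let $J$ be the set of centers, and let $d'_j$ be the total demand attached to $j\in J$. Distinct centers satisfy $c_{jj'}>2\max\{r_j,r_{j'}\}$, and the scanning order gives

$$\sum_{j\in J}d'_jC_j\le\mathrm{LP}.\tag{2}$$

Let $\nu(j)$ be the nearest other center to $j$, with ties broken by a fixed order on unordered pairs. Put $R_j:=c_{j\nu(j)}/2$ and $F_j:=\{i:c_{ij}<R_j\}$. If there is only one center, put $F_j:=\mathcal F$; statements about $\nu$ are then vacuous.

**Lemma 3** *The following hold.*

- *The cells $F_j$ are disjoint, and $F'_j\subseteq F_j$.*
- *If $i\notin F_j$, then $a_{\nu(j)}$ is within distance $3c_{ij}$ of $j$.*
- *The centers can be 2-colored so that $j$ and $\nu(j)$ always receive different colors.*

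*Proof* Disjointness follows from $R_j+R_{j'}\le c_{jj'}$, and containment from $\rho_j\le r_j<R_j$.

The distance from $j$ to $a_{\nu(j)}$ is at most $2R_j+r_{\nu(j)}\le3R_j$, and $i\notin F_j$ means $c_{ij}\ge R_j$.

Finally, the pairs $\{j,\nu(j)\}$ form a forest: in a cycle, the largest edge in the tie-broken order would be chosen by neither endpoint. □

### 2.4 A rounding algorithm with factor 15

If the facilities $a_j$, $j\in J$, exceed the budget, then together with the cells they form a plan $\pi$. We then solve the following auxiliary LP, in which each center has a probability distribution $(v_{ij})_i$ on its options:

$$\min\ \sum_{j\in J}d'_j\sum_i\ell_{ij}^pv_{ij}\qquad\text{subject to}\qquad\sum_{j\in J}\sum_i\hat s_{ij}v_{ij}\ge3.\tag{3}$$

**Algorithm 1** ROUND$(x)$

1. Run the filtering algorithm. If $\sum_{j\in J}w_{a_j}\le B$, return $\{a_j:j\in J\}$.
2. Compute an optimal vertex $v$ of (3). For each center $j$, let $i(j)$ be a shortest option with $v_{i(j)j}>0$.
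3. Choose a color class $J_1$ with $\sum_{j\in J_1}\hat s_{i(j)j}\ge1$.
4. For each center $j$: if $j\notin J_1$ or $s_{i(j)j}=0$, open $a_j$. Otherwise open $i(j)$ if it lies in $F_j$, and open nothing for $j$ if it does not.

**Theorem 2** *Algorithm 1 opens facilities of total weight at most $B$, and their cost is at most $(3\cdot5^p/\gamma)\,\mathrm{LP}$.*

*Proof* Suppose first that the algorithm passes step 1.

**Feasibility:** Since $a_j$ is lightest in $F'_j\subseteq F_j$, we have $s_{ij}=0$ for $i\in F'_j$. Hence $\sum\hat s_{ij}z_{ij}=KL_\pi(x)\ge3$, and $z$ is feasible for (3).

The feasible region of (3) is a product of simplices cut by one halfspace, so at most one center is fractional in $v$. That center contributes at most 1 to the constraint. Thus $\sum_{j\in J}\hat s_{i(j)j}\ge2$, and the class in step 3 exists. The opened weight is

$$\sum_{j\in J}w_{a_j}-\sum_{j\in J_1}s_{i(j)j}\ \le\ (B+U)-U=B.$$

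**Cost analysis:** Let $\mathrm{dist}(j)$ be the distance from $j$ to the opened set. If $a_j$ or $i(j)$ is opened, then $\mathrm{dist}(j)\le\ell_{i(j)j}$. Otherwise $j\in J_1$ and $i(j)\notin F_j$. In that case $a_{\nu(j)}$ is open, and $\mathrm{dist}(j)\le3\ell_{i(j)j}$ by Lemma 3.

Passing from $z$ to $v$ and then to the options $i(j)$ does not increase the objective of (3). By Lemma 2 and (2),

$$\sum_{j\in J}d'_j\,\mathrm{dist}(j)^p\le3^pK\cdot\mathrm{LP}.$$

This bound also holds if the algorithm stops in step 1, since then $\mathrm{dist}(j)\le r_j$.

Each client $k$ is within $2r_k$ of its center, and $\sum_kd_kr_k^p=K\cdot\mathrm{LP}$. By Minkowski's inequality, the $p$-th root of the total cost is at most $(2+3)(K\cdot\mathrm{LP})^{1/p}$. □

## 3 A polynomial-size LP

There are exponentially many plans. We now show that one small LP implies $L_\pi(x)\ge1-\epsilon$ for all of them, where $\epsilon=1/\lceil\log_2n\rceil$.

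### 3.1 Certificates

Alice and Bob hold inputs from finite sets $\mathcal A$ and $\mathcal B$. Call a function on $\mathcal A\times\mathcal B$ *certified* if it is a sum of $n^{O(1)}$ products $u\cdot v$, where $u\ge0$ depends only on Alice's input and $v\ge0$ only on Bob's. In other words, its nonnegative rank is polynomial. We write $f\preceq f'$ if $f'-f$ is certified.

A protocol is *short* if it always exchanges $O(\log n)$ bits. Coins are private, and the transcript determines the output.

**Lemma 4** *The following rules hold.*

1. *A sum of polynomially many certified functions is certified, and so is a product of two.*
2. *The probability that the transcript of a short protocol lies in a given set is certified.*
3. *A short deterministic protocol partitions $\mathcal A\times\mathcal B$ into rectangles, and a function certified on each rectangle is certified. In particular, a nonnegative function that depends on Bob's input only through $O(\log n)$ bits that he can compute is certified.*

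*Proof* The first rule follows by expanding. For the second, the probability of one transcript is the product of the probabilities of Alice's messages and of Bob's messages, and there are polynomially many transcripts. For the third, extend the factors on each rectangle by zero and add. The special case is the protocol in which Bob sends those bits. □

We nest these rules only a bounded number of times, so all exponents are absolute constants. When a lemma says that a player holds some data, the data is a function of that player's input, and the hypotheses are assumed for every pair of inputs.

### 3.2 Binary search with a certified error bound

The next lemma is the main step. Ordinary binary search would use $O(\log^2n)$ bits. Fact C would use $O(\log n)$ bits, but would only give $\mathrm{Fail}\le\epsilon$, whereas we need $\mathrm{Fail}\preceq\epsilon$. We therefore apply Fact C only to strings so short that its error bound can be certified by listing all cases.

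**Lemma 5** *Alice holds $\xi_0,\dots,\xi_N$ and Bob holds $\eta_0,\dots,\eta_N$, where $N\le n^{O(1)}$, each entry has $O(\log n)$ bits, $\xi_0=\eta_0$ and $\xi_N\ne\eta_N$. There is a short protocol that either gives up or outputs $k$ with $\xi_{k-1}=\eta_{k-1}$ and $\xi_k\ne\eta_k$. Its probability of giving up satisfies $\mathrm{Fail}\preceq\epsilon$.*

*Proof* Let $h=\lceil\sqrt{\log_2n}\,\rceil$. By repeating the last entries, assume $N=h^T$ with $1\le T=O(\log n/\log\log n)$. Put $\delta=\epsilon/((h+1)T)$, so that $\log(1/\delta)=O(\log\log n)$.

Suppose the entries have $b$ bits, and fix a prime $P\ge b/\delta$ with $P=O(b/\delta)$. We hash an entry by reading its bits as the coefficients of a polynomial over $\mathbb F_P$ and evaluating at a random seed $\omega\in\mathbb F_P$. Distinct entries collide with probability at most $\delta$. Seeds and hash values have $O(\log\log n)$ bits.

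**The protocol:** The players maintain an interval $[l,r]$, initially $[0,N]$. Call it *good* if $\xi_l=\eta_l$ and $\xi_r\ne\eta_r$, and *bad* otherwise. Each of $T$ stages proceeds as follows, with fresh coins.

1. Split the interval evenly at $l=k_0<k_1<\dots<k_h=r$.
2. Alice sends a random seed $\omega$. Each player concatenates the hashes of their entries at $k_1,\dots,k_h$. These *hashed strings* have $O(h\log\log n)=O(\log n)$ bits.
3. Run Fact C on the hashed strings with error $\delta$. If its output lies in the $q$-th block, continue with $[k_{q-1},k_q]$.

At the end the players exchange their entries at the two endpoints. They output $r$ if the interval is good, and give up otherwise. Each stage uses $O(\log\log n)$ bits, so the protocol is short.

**The certificate:** Fix a stage $t$ and a transcript $\tau$ of the earlier stages. This fixes the current interval $I$. Fix also the seed $\omega$ and a transcript of step 3, and hence $q$ and the next interval $I'$. Define indicator functions of the two inputs:

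- $\mathrm{Bad}(I)$ indicates that $I$ is bad;
- $\mathrm{Col}_{\omega,u}$, for $1\le u\le h$, indicates that the entries at $k_u$ differ but their hashes agree, and $\mathrm{Col}_{\omega,0}:=0$;
- $\mathrm{Err}_{\omega,q}$ indicates that the hashed strings differ and $q$ is not their first differing block.

We claim that

$$\mathrm{Bad}(I')\le\mathrm{Bad}(I)+\mathrm{Col}_{\omega,q-1}+\mathrm{Col}_{\omega,h}+\mathrm{Err}_{\omega,q}.\tag{4}$$

Suppose the right side is zero. Then $I$ is good and the hashed strings differ in block $h$, so $q$ is their first differing block. Hence the entries at $k_q$ differ. The entries at $k_{q-1}$ agree: for $q=1$ because $I$ is good, and for $q>1$ because their hashes agree without a collision. So $I'$ is good, which proves (4).

Inequality (4) involves Bob's input only through four entries and his hashed string. By rule 3, it holds with $\preceq$. Each remaining collision indicator is certified on its own, also by rule 3. Therefore

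$$\mathrm{Bad}(I')\preceq\mathrm{Bad}(I)+\sum_{u=1}^h\mathrm{Col}_{\omega,u}+\mathrm{Err}_{\omega,q}.$$

Multiply by the probability of the seed and of the step-3 transcript, and sum over both. This gives

$$\Pr[I'\text{ is bad}\mid\tau]\preceq\mathrm{Bad}(I)+\sum_{u=1}^h\mathrm E_\omega[\mathrm{Col}_{\omega,u}]+\mathrm E_\omega\big[\mathrm E[\mathrm{Err}_{\omega,q}\mid\omega]\big].$$

For each $u$, the function $\delta-\mathrm E_\omega[\mathrm{Col}_{\omega,u}]$ is nonnegative and depends only on the two entries at $k_u$. For each $\omega$, the function $\delta-\mathrm E[\mathrm{Err}_{\omega,q}\mid\omega]$ is nonnegative and depends only on the two hashed strings. Both are certified by rule 3, so

$$\Pr[I'\text{ is bad}\mid\tau]\preceq\mathrm{Bad}(I)+(h+1)\delta.$$

Let $f_t$ be the probability that the interval is bad after $t$ stages. Multiplying by $\Pr[\tau]$ and summing over the polynomially many $\tau$ gives $f_t\preceq f_{t-1}+(h+1)\delta$, with a size bound independent of $t$. Adding these $T$ certificates and using $f_0=0$, we obtain $\mathrm{Fail}=f_T\preceq\epsilon$. □

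### 3.3 Finding a missing item

Now let Alice hold $\alpha\in\{0,1\}^N$ and Bob hold $\beta\in\{0,1\}^N$, where $N\le n^{O(1)}$. Call item $e$ *missing* if $\alpha_e=1$ and $\beta_e=0$. For a vector $g$, write $g(\alpha)=\sum_eg_e\alpha_e$. We begin with small integer sizes.

**Lemma 6** *Let $m_1,\dots,m_N\le n^{O(1)}$ be nonnegative integers known to both players, and make $m_e$ copies of item $e$. For every pair $(\alpha,\beta)$ there is an injection $\varphi$ from the integers in $(m(\beta),m(\alpha)]$ to the copies of missing items, such that short deterministic protocols compute:*

- *$\varphi(r)$, given $r$ in this range;*
- *the preimage of a given copy, or the fact that it has none.*

*In particular, if $m(\alpha)>m(\beta)$, a short deterministic protocol finds a missing item.*

*Proof* Each player feeds the copied bits into the network of Fact A, which moves the ones to the front. Mark a wire if it carries 1 for Alice and 0 for Bob. The marked outputs of the network are the positions in $(m(\beta),m(\alpha)]$, and its marked inputs are the copies of missing items.

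At one comparator, the number of marked outputs is the positive part of Alice's number of ones minus Bob's. This is at most the number of marked inputs. For each of the 16 input patterns, fix an injection from the comparator's marked outputs to its marked inputs.

Following these injections backwards gives disjoint paths, which define $\varphi$. The players can follow a path in either direction by exchanging four bits per layer. For the last claim, Alice announces $m(\alpha)$ and they compute $\varphi(m(\alpha))$. □

For arbitrary sizes, we search for a place where the two players' partial sums separate. We also track the number of ones. When these counts agree, any difference between the strings leads to a missing item, as in Berkowitz's treatment of slice functions [4].

**Lemma 7** *Let reals $g_1\ge\dots\ge g_N>0$ and $\theta$ be known to both players, and suppose $g(\alpha)>\theta\ge g(\beta)$. There is a short protocol that outputs a missing item or gives up, with $\mathrm{Fail}\preceq\epsilon$.*

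*Proof* For $z\in\{0,1\}^N$, let $Q_k(z)=\theta-\sum_{e\le k}g_ez_e$. For $0\le k<N$, let $t_k(z)$ be $\lfloor NQ_k(z)/g_{k+1}\rfloor$ clipped to the range $[-1,N^2]$. Let $t_N(z)$ be $0$ if $Q_N(z)\ge0$, and $-1$ otherwise.

The *state* of $z$ at $k$ is the pair $(z_1+\dots+z_k,\ t_k(z))$. The players' states agree at $0$ and differ at $N$, so we can apply Lemma 5. Suppose it returns $k$. We show that a short deterministic protocol then always finds a missing item. The players first exchange $\alpha_k$ and $\beta_k$.

- **Case $\alpha_k=1$, $\beta_k=0$.** Item $k$ is missing.

- **Case $\alpha_k=0$, $\beta_k=1$.** Put $\mu=g_k/N$. The hypothesis gives
$$Q_{k-1}(\beta)\ge g_k+\sum_{e>k}g_e\beta_e\ge0,\qquad Q_{k-1}(\alpha)<\sum_{e>k}g_e\alpha_e\le N^2\mu.$$
So the common value of $t_{k-1}$ lies in $[0,N^2-1]$, and neither player's value was clipped. Hence $Q_{k-1}(\alpha)>Q_{k-1}(\beta)-\mu$, and
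$$\sum_{e>k}g_e\alpha_e>(N-1)\mu+\sum_{e>k}g_e\beta_e.$$
Set $m_e=\lfloor g_e/\mu\rfloor\le N$ for $e>k$, and $m_e=0$ otherwise. Rounding loses at most $N-1$ units in total, so $m(\alpha)>m(\beta)$. Apply Lemma 6.

- **Case $\alpha_k=\beta_k$.** The two prefixes of length $k$ contain equally many ones, so $t_k(\alpha)\ne t_k(\beta)$. The players exchange these values. Let $t$ be the larger. The predicate $t_k(z)\ge t$ is a linear inequality in $z_1,\dots,z_k$ that holds for exactly one player.

  Both players evaluate its circuit from Fact B. As in Karchmer and Wigderson [12], they walk from the output to an input along wires on which their values differ, using $O(1)$ bits per gate. This yields $e\le k$ with $\alpha_e\ne\beta_e$. If $\alpha_e=1$, item $e$ is missing. Otherwise Alice has more ones than Bob on $\{1,\dots,k\}\setminus\{e\}$, and Lemma 6 applies with unit sizes on this set.

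The protocol gives up only when that of Lemma 5 does. □

### 3.4 Dividing the excess among the missing items

The split into large and small items in the next proof follows [2].

**Lemma 8** *Let sizes $g_e\ge0$ be known to both players. Suppose $g(\beta)\le B<g(\alpha)$, and let $U=g(\alpha)-B$. There are functions $\lambda_e$ of the two inputs such that $\lambda_e=0$ unless $e$ is missing, and*

$$0\preceq\lambda_e\preceq g_e/U,\qquad 1-\epsilon\preceq\sum_e\lambda_e\preceq1.$$

*Proof* We describe a short deterministic protocol and define $\lambda$ on each of its rectangles. This suffices by rule 3.

Call $e$ *large* if $g_e\ge U$, and *small* otherwise. Alice announces the number of large items, which identifies them. Let $g^L$ be $g$ restricted to the large items.

Suppose that on some rectangle both players know a number $\theta$ with

$$g^L(\alpha)>\theta\ge g^L(\beta).\tag{5}$$

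On that rectangle, let $\lambda_e$ be the probability that Lemma 7, run on the large items, outputs $e$. Then $0\preceq\lambda_e\preceq1\preceq g_e/U$ for large $e$, and $\lambda_e=0$ for small $e$. Also $\sum_e\lambda_e=1-\mathrm{Fail}$, where $0\preceq\mathrm{Fail}\preceq\epsilon$. So all the claims hold there.

Alice next says whether the total size of all small items is less than $U$. If so, (5) holds with $\theta=B$.

Otherwise let $g^*>0$ be the largest small size, and put $\mu=\epsilon g^*/N$. Both players know $\mu$, and $N\mu\le\epsilon U$. Set $m_e=\lfloor g_e/\mu\rfloor\le N/\epsilon$ for small items, and $m_e=0$ for large ones. The players exchange $m(\alpha)$ and $m(\beta)$. Let $\Delta=m(\alpha)-m(\beta)$. Alice announces which of two cases holds.

- **Case $\mu\Delta<(1-\epsilon)U$.** Then
$$g^L(\alpha)\ \ge\ B+U-\mu\,m(\alpha)-N\mu\ >\ B-\mu\,m(\beta)\ \ge\ g^L(\beta),$$
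so (5) holds with $\theta=B-\mu\,m(\beta)$.

- **Case $\mu\Delta\ge(1-\epsilon)U$.** Alice announces $u=\min\{\Delta,\lfloor U/\mu\rfloor\}$. Since $\mu\le\epsilon U$, we have $(1-\epsilon)U\le\mu u\le U$. With $\varphi$ from Lemma 6, let $M_e$ be the number of copies of $e$ among $\varphi(m(\beta)+1),\dots,\varphi(m(\beta)+u)$. Set $\lambda_e=\mu M_e/U$.

  A short protocol decides whether a given copy is counted in $M_e$, so $0\preceq M_e\preceq m_e$. Since $U$ depends only on Alice's input and $\mu m_e\le g_e$, it follows that $0\preceq\lambda_e\preceq g_e/U$. Finally, $\sum_e\lambda_e=\mu u/U$ lies in $[1-\epsilon,1]$ and, on this rectangle, depends only on Alice's input. □

### 3.5 Certifying the cover inequalities

We return to KM. Alice holds a plan $\pi$, and Bob holds a solution $(S,\sigma)$ with variables $(x,y)$. Bob does not know the cells, so he cannot tell how much weight any of his assignments saves. We apply Lemma 8 to counts that each player can compute alone. The players never have to identify a client that saves weight.

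**Lemma 9** $1-\epsilon\preceq L_\pi(x)$.

*Proof* Number the facilities $1,\dots,f$ so that $w_1\ge\dots\ge w_f$. Put $w_{f+1}=0$ and $g_t=w_t-w_{t+1}$. For $Z\subseteq\mathcal F$, let $N_t(Z)=|Z\cap\{1,\dots,t\}|$.

Create an item $(t,r)$ of size $g_t$ for all $1\le t,r\le f$. Encode $Z$ by the items $(t,r)$ with $r\le N_t(Z)$. Their total size is $\sum_tg_tN_t(Z)=w(Z)$.

Alice encodes $A=\{a_j:j\in J\}$, which has weight $B+U$, and Bob encodes $S$. Lemma 8 gives functions $\lambda_{(t,r)}$.

Let $D_t=N_t(A)-N_t(S)$. If $D_t>0$, exactly $D_t$ of the items $(t,r)$ are missing, and we let $\bar\lambda_t$ be the average of their values $\lambda_{(t,r)}$. Otherwise none is missing, and we let $\bar\lambda_t=0$. For each $t$ separately, apply rule 3 to the protocol that exchanges $N_t(A)$ and $N_t(S)$. We get

$$0\preceq\bar\lambda_t\preceq g_t/U,\qquad\bar\lambda_t\preceq\sum_r\lambda_{(t,r)}=D_t\bar\lambda_t.\tag{6}$$

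In particular, $\sum_t\bar\lambda_t\preceq1$.

For $j\in J$, define

$$T_{ij}=\begin{cases}\{t:a_j\le t<i\}&\text{if }i\in F_j,\\ \{t:a_j\le t\le f\}&\text{otherwise.}\end{cases}$$

For $j\notin J$, put $T_{ij}=\emptyset$ and $s_{ij}=\hat s_{ij}=0$. These sets depend only on the plan, and $\sum_{t\in T_{ij}}g_t=s_{ij}$.

By (6), we have both $\sum_{t\in T_{ij}}\bar\lambda_t\preceq s_{ij}/U$ and $\sum_{t\in T_{ij}}\bar\lambda_t\preceq1$. Alice can announce which bound is smaller, so

$$\sum_{t\in T_{ij}}\bar\lambda_t\preceq\hat s_{ij}.\tag{7}$$

Now let $X_t$ be the sum of $x_{ij}$ over all pairs with $t\in T_{ij}$. Since $\sum_ix_{ij}=1$ for each $j$,

$$X_t-D_t=\sum_{i\le t}y_i-\sum_{j\in J:\,a_j\le t}\ \ \sum_{i\in F_j:\,i\le t}x_{ij}.$$

The cells are disjoint, so each $i\le t$ contributes either $y_i$ or $y_i-x_{ij}$ for a single $j$. These are nonnegative functions of Bob's input, and the plan determines which one occurs. Thus

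$$D_t\preceq X_t.\tag{8}$$

Multiply (7) by $x_{ij}$ and sum over $i,j$. Multiply (8) by $\bar\lambda_t$ and sum over $t$. Together with (6) and Lemma 8, this gives

$$L_\pi(x)\ \succeq\ \sum_t\bar\lambda_tX_t\ \succeq\ \sum_t\bar\lambda_tD_t\ =\ \sum_{t,r}\lambda_{(t,r)}\ \succeq\ 1-\epsilon.\qquad\square$$

*Proof (Theorem 1)* We use the construction of Yannakakis [21]. By Lemma 9, there are $M=n^{O(1)}$ pairs of nonnegative functions $u_l,v_l$ such that, for all plans and all solutions,

$$L_\pi(x)-(1-\epsilon)=\sum_{l=1}^Mu_l(\pi)\,v_l(S,\sigma).$$

Add to (1) the variables $\zeta_1,\dots,\zeta_M\ge0$ and, for each plan, the equation

$$L_\pi(x)-(1-\epsilon)=\sum_{l=1}^Mu_l(\pi)\,\zeta_l.$$

Every solution extends to a feasible point by setting $\zeta_l=v_l(S,\sigma)$. The equations involve polynomially many variables, so a maximal linearly independent subset has polynomial size and implies the rest. We keep only this subset.

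The resulting LP depends only on $\mathcal F,\mathcal C,w,B$. Each of its feasible points satisfies $L_\pi(x)\ge1-\epsilon$ for every plan. Theorem 2 with $\gamma=1-\epsilon$ completes the proof. □

## 4 Discussion

Theorem 1 shows that polynomial-size LPs can bound the integrality gap of KM without any preprocessing of the metric. Its proof does not say how to select the independent equations efficiently, and the exponent in the size is large, partly because of the sorting network. The inequalities of Section 2 can nevertheless be used algorithmically. Algorithm 1 needs only one of them, for a plan that it computes from $x$, so in polynomial time it either rounds $x$ or finds a violated inequality. It would be interesting to have an efficiently constructible LP of moderate size.

We also do not know the best gap attainable by a polynomial-size metric-independent LP. Can it match the ratios obtained through sparsification, and is it any larger for KM than for $k$-MEDIAN?
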